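\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\bM}{\boldsymbol{M}_n}
\newcommand{\bX}{\boldsymbol{X}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tD}{\tilde{\mathcal D}_n(l)}
\newcommand{\tV}{\tilde{\mathcal V}_n(l)}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf\Large Prior-free posterior inference for discovery probabilities:\\
credible intervals and a sharp frequency threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
In a sample of size $n$ from an unknown discrete population, let $D_n(l)$ be the total probability of the $M_{l,n}$ species observed exactly $l\geq1$ times. Its posterior distribution is known under Gibbs-type priors. We determine the frequencies at which this posterior can be recovered without knowing the prior. Errors are measured in Wasserstein distance, in units of $\sqrt{lM_{l,n}}/n$, on samples with $M_{l,n}\geq\log^2n$. If $l\gg(\log n)^3(\log\log n)^6$, one explicit normal law, centred at a smoothed Good--Turing estimator, approximates the posterior with vanishing expected error. This holds uniformly over all proper species sampling priors, the sample being generated under the prior. Since the species proportions may be deterministic, the same law gives distribution-free confidence intervals that are asymptotically valid conditionally on all the frequency counts. The condition on $l$ is necessary: without it, every approximation based on the frequency counts fails at some fixed population. If $l\to\infty$ and $l\ll(\log n)^3(\log\log n)^6$, there are two sequences of priors that cannot be told apart from the data and whose credible intervals are disjoint with probability tending to one.

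\medskip
\noindent\textsc{Keywords}: Bayesian nonparametrics; conditional inference; credible intervals; discovery probability; Good--Turing estimator; smoothing; Stein's method.

\section{Introduction}

Consider a population whose species $(Y_i)_{i\geq1}$ occur in unknown proportions $q=(q_i)_{i\geq1}$, with $\sum_iq_i=1$. Let $\bX=(X_1,\ldots,X_n)$ be a random sample in which $Y_i$ appears $N_i$ times. The $l$-discovery
\[
D_n(l)=\sum_{i\geq1}q_i\one\{N_i=l\}
\]
is the chance that a further draw belongs to a species seen $l$ times. We write $M_{l,n}$ for the number of such species and $\bM=(M_{1,n},\ldots,M_{n,n})$ for the frequency counts. The classical estimator of $D_n(l)$ is the Good--Turing estimator $(l+1)M_{l+1,n}/n$. It becomes erratic as $l$ grows, and Good (1953) already recommended smoothing the counts before using it.

The Bayesian nonparametric approach of Lijoi et al.\ (2007) and Favaro et al.\ (2012) assumes that
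\begin{equation}\label{model}
X_1,\ldots,X_n\mid Q\ \overset{\text{iid}}{\sim}\ Q=\sum_{i\geq1}q_i\delta_{Y_i},\qquad q\sim\Q,
\end{equation}
where the labels $Y_i$ are drawn from a fixed nonatomic law, independently of each other and of $q$. In this paper a \emph{prior} is any law $\Q$ for $q$, and it may depend on $n$. The labels and the order of the observations carry no information on $D_n(l)$. Its posterior distribution is therefore
\[
\Pi^{\Q}_{n,l}=\P_{\Q}[D_n(l)\in\cdot\mid\bM].
\]
When $\Q$ is the point mass at $q$ we write $\Pi^q_{n,l}$. This is the frequentist law of $D_n(l)$ given the frequency counts.

We ask when $\Pi^{\Q}_{n,l}$ can be computed, to first order, from the data alone. Whenever it can, one interval serves both as a credible interval under every prior and as a conditional confidence interval at every population.

\subsection{Preliminaries on the posterior of $D_n(l)$}

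Arbel et al.\ (2017) characterized $\Pi^{\Q}_{n,l}$ for Gibbs-type priors of index $\sigma\in(0,1)$. In their parameterization, which we follow, these priors are absolutely continuous tilts of the normalized $\sigma$-stable prior (Pitman, 2003). For the two-parameter Poisson--Dirichlet prior $\mathrm{PD}(\sigma,\theta)$ and $l\geq1$, their Proposition 1 reads
\begin{equation}\label{beta}
\Pi^{\Q}_{n,l}=\mathrm{Beta}\big((l-\sigma)M_{l,n},\ \theta+n-(l-\sigma)M_{l,n}\big).
\end{equation}
If $l\to\infty$ and $lM_{l,n}=o(n)$, the standard deviation of this law is asymptotic to
\[
u_{n,l}=\sqrt{lM_{l,n}}/n,
\]
which will be our unit of error. Arbel et al.\ also proved that all Gibbs-type priors of a given index lead asymptotically to the same smoothed Good--Turing estimator, extending Favaro et al.\ (2016). In their experiments two different Gibbs-type priors gave almost the same credible intervals, while Good--Turing confidence intervals were quite different. This raises two questions: how far does the agreement between priors extend, and when does it have a frequentist meaning? For later work within the Gibbs class see Balocchi et al.\ (2022) and Koriyama (2026).

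The frequentist literature mostly concerns unconditional errors. For fixed $l$ there are normal limit theorems and efficiency bounds (Esty, 1983; Zhang, 2005), and Yi and You (2026) found the minimax constant for $l=0$. For growing $l$, Drukh and Mansour (2005) and Painsky (2022) bound the errors of the Good--Turing and empirical estimators. Acharya et al.\ (2013) obtain a distribution-free improvement by taking linear combinations of neighbouring frequency counts, an idea that our estimator shares. The mean of $\Pi^q_{n,l}$ corresponds to the permutation-invariant oracle of compound decision theory. It is compared with a simpler, separable oracle by Greenshtein and Ritov (2009) and Han et al.\ (2025). The latter paper also estimates it at the optimal Kullback--Leibler rate, up to logarithmic factors and under Poisson sampling. These results on point estimation do not identify the conditional law of $D_n(l)$.

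\subsection{Contributions of the paper and outline}

The answer is governed by the frequency
\[
l_n^*=(\log n)^3(\log\log n)^6 .
\]
Let $W$ be the Wasserstein distance of order one. In Section 2 we construct a normal law $\tilde\Pi_{n,l}$ from the frequency counts. Theorem 1 implies that
\[
\sup_{\Q}\ \E_{\Q}\left[\frac{W(\Pi^{\Q}_{n,l},\tilde\Pi_{n,l})}{u_{n,l}};\ M_{l,n}\geq\log^2n\right]\longrightarrow0
\qquad\text{if }l/l_n^*\to\infty,
\]
where $\E[Z;A]=\E[Z\one_A]$. No assumption is made on the number of species or on the tail of their proportions. For $l\geq\log^6n$ the approximation holds at all frequencies simultaneously, so that $l$ may be chosen after looking at the counts.

In Section 3 we prove that the condition $l/l_n^*\to\infty$ is necessary, even if one asks only for convergence in probability at each fixed population. Section 4 illustrates the results on Gibbs-type priors and on Zeta populations. Proofs are in the Appendix.

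Each posterior is assessed on data generated under its own prior. A prior that conflicts with the data need not agree with $\tilde\Pi_{n,l}$, and Section 4.2 gives an example. We do not treat $l=0$, and we claim no normal approximation when only a few species have frequency $l$. The numerical constants are chosen for the proofs and are not tuned for practical use.

\section{Credible intervals for $D_n(l)$ under an arbitrary prior}

Let $\log^2n\leq l\leq n/\log^2n$. The upper bound costs nothing, since $M_{l,n}\geq\log^2n$ is impossible beyond it. Put
\[
\alpha=30\sqrt{\frac{\log n}{l}},\qquad J=\Big\lfloor\frac{\alpha l}{8}\Big\rfloor,\qquad
b_j(x)=\binom nj\Big(\frac xn\Big)^j\Big(1-\frac xn\Big)^{n-j},\qquad
\kappa_d=\frac{b_l(l)}{b_{l+d}(l)}.
\]
We parameterize the expected frequency of a species by $x(t)=nle^t/(n-l+le^t)$, so that
\begin{equation}\label{tilt}
\kappa_d\,b_{l+d}(x(t))=e^{dt}\,b_l(x(t)).
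\end{equation}
Thus $\kappa_dM_{l+d,n}$ estimates the sum of $e^{dt}$ over the species seen $l$ times. To estimate the sums of $1$, $x-l$ and $(x-l)^2$, we approximate these functions by combinations of the $e^{dt}$. Define
\[
H(t)=1-\tan^{4k}\Big(\frac{\sinh(t/2)}{\alpha}\Big),\qquad k=\lceil2\log n\rceil,
\]
and, for $r=0,1,2$,
\[
c_{r,d}=\frac1{2\pi}\int_{-\pi}^{\pi}(x(\ii\omega)-l)^rH(\ii\omega)e^{-\ii d\omega}\dd\omega,
\qquad S_r=\sum_{|d|\leq J}c_{r,d}\,\kappa_dM_{l+d,n}.
\]
The coefficients are real. Let $\tilde\mu_1$ be the point of $[-\alpha l,\alpha l]$ closest to $S_1/S_0$, and let $\tilde\mu_2$ be the point of $[0,\alpha^2l^2]$ closest to $S_2/S_0$. Both are set to zero if $S_0=0$. With $\tilde s^2=(\tilde\mu_2-\tilde\mu_1^2)_+$, our approximation is
\[
\tilde\Pi_{n,l}=\mathrm N\big(\tD,\tV\big),\qquad
\tD=\frac{(l+\tilde\mu_1)M_{l,n}}{n},\qquad \tV=\frac{\tilde s^2M_{l,n}}{n^2}.
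\]
If $H$ is replaced by $1$ and $x(t)$ and $\kappa_d$ by their limits as $n\to\infty$, then $(l+S_1/S_0)M_{l,n}/n$ becomes the Good--Turing estimator. So $H$ acts as a smoothing rule. It is very close to $1$ on $[-\alpha,\alpha]$, which makes the bias negligible, and it decays in the imaginary direction, which reduces the variance.

\head{Theorem 1.} There are absolute constants $C$ and $n_0$ such that the following holds for every $n\geq n_0$ and every prior $\Q$. If $\log^2n\leq l\leq n/\log^2n$ and $m\geq1$, then
\begin{equation}\label{upper}
\E_{\Q}\left[\frac{W(\Pi^{\Q}_{n,l},\tilde\Pi_{n,l})}{u_{n,l}};\ M_{l,n}\geq m\right]
\leq C\left\{\Big(\frac{l_n^*}{l}\Big)^{1/4}+\log\log n\,\sqrt{\frac{\log n}{m}}\right\}.
\end{equation}
Moreover, with an empty maximum read as zero,
\begin{equation}\label{simult}
\E_{\Q}\left[\max_{l\geq\log^6n:\ M_{l,n}\geq\log^2n}\frac{W(\Pi^{\Q}_{n,l},\tilde\Pi_{n,l})}{u_{n,l}}\right]
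\leq C\,\frac{(\log\log n)^{3/2}}{(\log n)^{1/4}}.
\end{equation}
\medskip

By convexity it suffices to treat a fixed population. Given $\bM$, the frequencies are then matched to the species by a random permutation with a nonuniform law. We show that the total mass of the species matched to $l$ behaves like a sum of independent variables. The proof exchanges these species with species of slightly larger frequency, and compares the resulting Markov chain with independent resampling. This is the generator form of Stein's method (Barbour, 1988), used in the manner of Bresler and Nagaraj (2019) and Reinert and Ross (2019).

Fix $\gamma\in(0,1)$, let $z$ be the upper $\gamma/2$ quantile of the standard normal law, and set
\[
\varepsilon_n=\Big(\frac{l_n^*}{l}\Big)^{1/4}+\frac{\log\log n}{\sqrt{\log n}},\qquad
\mathcal I_{n,l}=\Big[\tD\pm\Big(z\sqrt{\tV}+\sqrt{\varepsilon_n}\,u_{n,l}\Big)\Big].
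\]
The small additional margin accounts for posteriors that are nearly degenerate.

\head{Corollary 1.} Let $l/l_n^*\to\infty$ and $l\leq n/\log^2n$.
\begin{itemize}
\item[(i)] For all large $n$ and every prior, in particular for every fixed population,
\[
\E_{\Q}\Big[\big(1-\gamma-\P_{\Q}[D_n(l)\in\mathcal I_{n,l}\mid\bM]\big)_+;\ M_{l,n}\geq\log^2n\Big]\leq C\sqrt{\varepsilon_n}.
\]
\item[(ii)] On $\{M_{l,n}\geq\log^2n\}$, the endpoints of the equal-tailed credible interval of level $1-\gamma$ under $\Q$ differ from those of $\mathcal I_{n,l}$ by $o_{\P_{\Q}}\big(u_{n,l}+\tV^{1/2}\big)$, uniformly in $\Q$.
\end{itemize}
Both statements remain true if $l\in[\log^6n,n/\log^2n]$ is an arbitrary function of $\bM$, provided that $\varepsilon_n$ is replaced by $(\log\log n)^{3/2}/(\log n)^{1/4}$.
\medskip

Taking a point mass in (ii) shows that $\mathcal I_{n,l}$ matches, to this accuracy, the interval of a statistician who knows all the proportions and lacks only their labels.

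\section{Large sample asymptotics: the frequency threshold}

The form of $l_n^*$ has an informal explanation. The mean of $D_n(l)$ depends on the slope of $j\mapsto\E M_{j,n}$ at $l$. This function can change by a constant factor over $\sqrt{l/\log n}$ consecutive frequencies. Making the bias polynomially small in $n$ shortens the usable window to $w\asymp\sqrt{l/\log n}/\log\log n$. A slope estimated on such a window contributes a variance of $l/w^3\asymp(l_n^*/l)^{1/2}$ in units of $u_{n,l}^2$. The next theorem shows that no method avoids this cost.

\head{Theorem 2.} There is an absolute constant $c>0$ with the following property. Let $p$ be a population with finitely many species, let $n\geq n_0(p)$, $1\leq l\leq n^{1/10}$ and $0<h\leq1$. Then there are priors $\Q_+$ and $\Q_-$ with $\E_{\Q_\pm}\|q-p\|_1\leq n^{-1/7}$, and numbers $a_+,a_-,s$ with $|s^2/l-1|\leq1/\log n$, such that:
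\begin{itemize}
\item[(i)] the laws of $\bX$ under the two priors are at total variation distance at most $h+n^{-1/7}$;
\item[(ii)] with $\P_{\Q_\pm}$-probability at least $1-n^{-1/7}$, one has $\sqrt n/2\leq M_{l,n}\leq2\sqrt n$ and $\Pi^{\Q_\pm}_{n,l}$ is within Kolmogorov distance $n^{-1/7}$ of $\mathrm N(a_\pm M_{l,n}/n,\ s^2M_{l,n}/n^2)$;
\item[(iii)] whenever $M_{l,n}\geq\sqrt n/2$,
\[
\frac{(a_+-a_-)M_{l,n}}{n}\geq c\,h\,\min\Big\{\sqrt l,\ \Big(\frac{l_n^*}{l}\Big)^{1/4}\Big\}\,u_{n,l}.
\]
\end{itemize}

Suppose that $l\to\infty$ and $l=o(l_n^*)$, and let $h\to0$ slowly. The two priors are then asymptotically indistinguishable, and both posteriors are asymptotically normal with standard deviation $u_{n,l}$. Yet their equal-tailed credible intervals, at any fixed level, are disjoint with probability tending to one.

The construction combines Le Cam's two-point method with complex analysis, as Polyanskiy and Wu (2019) do for other species problems. The factor $\log\log n$ comes from the exponential loss of accurate digits in analytic continuation along a strip; see Trefethen (2020).

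By a \emph{rule} we mean a map that assigns to $\bM$ a probability distribution $\Pi_n$ on the real line, without reference to the prior. The best uniform accuracy of a rule is
\[
\Delta_n(l,m)=\inf_{\Pi_n}\sup_{\Q}\ \E_{\Q}\left[\frac{W(\Pi^{\Q}_{n,l},\Pi_n)}{u_{n,l}};\ M_{l,n}\geq m\right].
\]

\head{Theorem 3.} For any sequence of integers $l=l_n\in[1,n]$ the following are equivalent.
\begin{itemize}
\item[(a)] $l/l_n^*\to\infty$.
\item[(b)] $\Delta_n(l,\log^2n)\to0$.
\item[(c)] There are rules $\Pi_n$ such that, for every fixed population $q$ and every $\epsilon>0$,
\[
\P_q\big[W(\Pi^q_{n,l},\Pi_n)>\epsilon\,u_{n,l},\ M_{l,n}\geq\log^2n\big]\to0.
\]
\end{itemize}
If (a) fails, then for every sequence of rules the convergence in (c) fails on a residual set of populations in the $\ell^1$ topology. Furthermore, $\Delta_n(l,\sqrt l)\asymp(l_n^*/l)^{1/4}$ for large $n$, uniformly in $\log^2n\leq l\leq n^{1/10}$.

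\section{Illustrations}

\subsection{Gibbs-type priors}

The law $\tilde\Pi_{n,l}$ makes no use of power-law behaviour. On Gibbs-type data it nevertheless recovers the discount $\sigma$ and the spread of \eqref{beta}, to the accuracy that matters for intervals.

\head{Proposition 1.} Let the sample be generated under a fixed Gibbs-type prior of index $\sigma\in(0,1)$, and let $l/l_n^*\to\infty$. On $\{M_{l,n}\geq\log^2n\}$,
\begin{equation}\label{match}
\tD=\frac{(l-\sigma)M_{l,n}}{n}+o_\P(u_{n,l}),\qquad \tV=(1+o_\P(1))\,u_{n,l}^2 .
\end{equation}
\medskip

By Corollary 1, the credible intervals of Arbel et al.\ (2017) therefore agree to first order, on such data, with a distribution-free confidence interval.

\subsection{Zeta and uniform populations}

The simulations of Arbel et al.\ (2017) use Zeta populations.

\head{Proposition 2.} Let $q_i\propto i^{-1/\sigma}$ with $\sigma\in(0,1)$. Suppose that $l/l_n^*\to\infty$ and $l\leq n^\beta$ for some $\beta<\sigma/(1+\sigma)$. Then $M_{l,n}$ is of exact order $n^\sigma l^{-1-\sigma}$ in probability, and \eqref{match} holds.
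\medskip

Now insert in \eqref{beta} any estimates with $\hat\sigma-\sigma=O_\P(n^{-\sigma/2})$ and $\hat\theta=O_\P(\sqrt n)$. The resulting Beta law is asymptotically normal, and its mean and variance satisfy \eqref{match}. Hence, in the range of Proposition 2, its equal-tailed intervals have conditional coverage tending to $1-\gamma$ in probability.

This conclusion depends on the population. Take the uniform distribution on $\lfloor n/(l+\sqrt l)\rfloor$ species, with $l/l_n^*\to\infty$ and $l\leq n^{1/3}$. By Lemma 1 below, $M_{l,n}$ is of order $nl^{-3/2}$ in probability. Also $D_n(l)\geq(l+\sqrt l)M_{l,n}/n$, which exceeds $lM_{l,n}/n$ by at least $M_{l,n}^{1/2}$ units. For fixed $\sigma$ and $\theta$ the intervals from \eqref{beta} then have coverage tending to zero, while Corollary 1 still applies to $\mathcal I_{n,l}$.

\appendix
\section{Appendix}

Section A.1 contains three lemmas on a fixed population. Section A.2 proves the results of Section 2, Section A.3 those of Section 3, and Section A.4 those of Section 4. Throughout, $\lambda=\log n$, $L=\log\log n$, $\pi_j(x)=e^{-x}x^j/j!$, and $n$ is large. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

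\subsection{Auxiliary results}

Fix $q$ and $\lambda^2\leq l\leq n/\lambda^2$, and write $x_i=nq_i$. Both $\alpha$ and $l/n$ tend to zero uniformly in $l$. From
\begin{equation}\label{xt}
x(t)-l=\frac{l(n-l)(e^t-1)}{n-l+le^t}
\end{equation}
we see that the interval $I=[x(-\alpha/2),x(\alpha/2)]$ satisfies
\[
[l-\alpha l/3,\ l+\alpha l/3]\subset I\subset[l-\alpha l,\ l+\alpha l].
\]
The mode of $j\mapsto b_j(l)$ is $l$. The ratios $b_j(l)/b_{j+1}(l)=(j+1)(n-l)/\{l(n-j)\}$ lie between $e^{-2J/l}$ and $e^{2J/l}$ for $l-J\leq j<l+J$. With \eqref{tilt}, this gives
\begin{equation}\label{kappa}
1\leq\kappa_d\leq e^{\alpha|d|/4},\qquad b_{l+d}(x)\leq e^{\alpha|d|/2}b_l(x)\qquad(|d|\leq J,\ x\in I).
\end{equation}

Let $\mathcal C=\{i:x_i\in I\}$, and let $\mathcal B$ be the event that $|N_i-l|\leq J$ for some $i\notin\mathcal C$. Take $x\notin I$ and $N'\sim\mathrm{Bin}(n-1,x/n)$. Size-biasing, stochastic monotonicity in $x$ and the Chernoff bounds give
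\begin{equation}\label{far}
\sum_{|d|\leq J}b_{l+d}(x)\leq x\,\P[|N'+1-l|\leq J]\leq x\exp\Big\{-\frac{(\alpha l/5)^2}{3l}\Big\}=x\,n^{-12}.
\end{equation}
Since $\sum_ix_i=n$, we have $\P[\mathcal B]\leq n^{-11}$.

Assume that $\mathcal C$ is not empty, and define
\[
M=\sum_{i\in\mathcal C}\one\{N_i=l\},\quad T=\sum_{i\in\mathcal C}x_i\one\{N_i=l\},\quad
\Phi=\E M,\quad G=\frac1\Phi\sum_{i\in\mathcal C}b_l(x_i)\delta_{x_i}.
\]
Outside $\mathcal B$ we have $M=M_{l,n}$ and $T=nD_n(l)$. There are at most $2n/l$ species in $\mathcal C$ and $b_l(x)\leq Cl^{-1/2}$, so that
\begin{equation}\label{Phi}
\Phi\leq Cnl^{-3/2}.
\end{equation}
Finally, put $\mu_r=\int(x-l)^rG(\dd x)$, $s^2=\mu_2-\mu_1^2$ and $\nu=2\lceil\lambda\rceil$.

\head{Lemma 1.} Let $Z=\sum_{i\in\mathcal C}f_i(N_i)$, where $f_i(l+d)=0$ for $|d|>J$ and $|f_i(l+d)|\leq g_d$ for $|d|\leq J$. Put $g^2=\sum_{|d|\leq J}g_d^2e^{\alpha|d|/2}$. Then
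\[
\|Z-\E Z\|_2\leq g\sqrt{3\Phi},\qquad \|Z-\E Z\|_\nu\leq Cg\big(\sqrt{\Phi\lambda}+\lambda\big).
\]

\head{Proof.} By \eqref{kappa}, $\sum_i\E f_i(N_i)^2\leq\Phi g^2$. Let $\xi_{i,a}$ be the standardized indicator that draw $a$ belongs to species $i$. The Krawtchouk polynomials
\[
\binom nr^{-1/2}\sum_{|A|=r}\ \prod_{a\in A}\xi_{i,a},\qquad r=0,\ldots,n,
\]
form an orthonormal basis of the functions of $N_i$. For $i\neq j$ we have $\E\xi_{i,a}\xi_{j,a}=-o_io_j$, where $o_i^2=q_i/(1-q_i)\leq2q_i\leq1$. Basis elements for $i$ and $j$ are thus orthogonal if their degrees differ, and have inner product $(-o_io_j)^r$ if both have degree $r$. Writing $\varsigma_i^2=\mathrm{Var}f_i(N_i)$, we get $|\mathrm{Cov}(f_i(N_i),f_j(N_j))|\leq o_io_j\varsigma_i\varsigma_j$. Hence
\[
\mathrm{Var}\,Z\leq\sum_i\varsigma_i^2+\Big(\sum_io_i\varsigma_i\Big)^2\leq3\sum_i\varsigma_i^2\leq3\Phi g^2.
\]

For the second bound, let $Z'$ be the same sum computed from independent Poisson counts with means $x_i$. The multinomial law arises by conditioning the total of all counts to be $n$, an event of probability at least $1/(e\sqrt n)$. Therefore
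\[
\|Z-\E Z\|_\nu\leq2\|Z-\E Z'\|_\nu\leq2(e\sqrt n)^{1/\nu}\|Z'-\E Z'\|_\nu\leq C\|Z'-\E Z'\|_\nu.
\]
If $x\in I$ and $|j-l|\leq J$, then $(j-x)^2\leq Cn/\lambda$, and Stirling's formula gives $\pi_j(x)/b_j(x)=\pi_n(n)/\pi_{n-j}(n-x)\leq C$. So $Z'$ has variance at most $C\Phi g^2$, and its independent summands are bounded by $g$. Bernstein's inequality yields $\|Z'-\E Z'\|_\nu\leq Cg(\sqrt{\Phi\nu}+\nu)$.\qed

The errors in the next two lemmas are expressed through nonnegative random variables $R$ with
\begin{equation}\label{R}
\|R\|_2\leq C,\qquad\text{and}\qquad\|R\|_\nu\leq C\sqrt\lambda\quad\text{if }\Phi\geq\lambda.
\end{equation}
Let $\mathcal F$ be the sigma-algebra generated by $\bM$ and $(N_i)_{i\notin\mathcal C}$. Both $M$ and $\mathcal B$ are $\mathcal F$-measurable.

\head{Lemma 2.} There is $R$ satisfying \eqref{R} such that
\[
W\big(\P[T\in\cdot\mid\mathcal F],\ G^{*M}\big)\leq M\,l\alpha^{3/2}R/\sqrt\Phi .
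\]

\head{Proof.} Let $w=\lfloor1/\alpha\rfloor\leq J$ and consider the random measure
\[
\hat G=\frac1{w\Phi}\sum_{d=1}^{w}\sum_{j\in\mathcal C}\kappa_d\Big(\frac l{x_j}\Big)^d\one\{N_j=l+d\}\,\delta_{x_j}.
\]
Put $U(y)=(\hat G-G)((-\infty,y])$. For $x\in I$ and $1\leq d\leq w$, \eqref{tilt} gives
\[
\kappa_d\Big(\frac lx\Big)^db_{l+d}(x)=\Big(\frac{n-l}{n-x}\Big)^db_l(x)=(1+O(l/n))\,b_l(x).
\]
Hence $|\E U(y)|\leq Cl/n\leq C\sqrt{\alpha/\Phi}$, by \eqref{Phi} and $\alpha\geq l^{-1/2}$. The weights $\kappa_d(l/x_j)^d$ are bounded, so Lemma 1 applies to $\hat G((-\infty,y])$ with $g\leq C\sqrt\alpha/\Phi$. Thus $\sqrt{\Phi/\alpha}\,|U(y)|$ satisfies \eqref{R}, uniformly in $y$.

Work on an atom of $\mathcal F$ with $M\geq1$, and fix a $1$-Lipschitz function $f$. For $\boldsymbol y\in I^M$ set $\phi(\boldsymbol y)=f(y_1+\cdots+y_M)-\int f\dd G^{*M}$. Let $P_\tau$ be the semigroup under which each coordinate is independently replaced, at rate one, by a draw from $G$. Then $|P_\tau\phi|\leq M|I|e^{-\tau}$, and $P_\tau\phi$ is $e^{-\tau}$-Lipschitz in each coordinate. So $F=-\int_0^\infty P_\tau\phi\,\dd\tau$ is symmetric and $1$-Lipschitz in each coordinate. Applying the generator of $P_\tau$ to $F$ gives
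\begin{equation}\label{stein}
\phi(\boldsymbol y)=\int\psi_{\boldsymbol y}\,\dd G,\qquad
\psi_{\boldsymbol y}(x)=\sum_{a=1}^M\big\{F(y_1,\ldots,y_{a-1},x,y_{a+1},\ldots,y_M)-F(\boldsymbol y)\big\}.
\end{equation}
On $I$ the function $\psi_{\boldsymbol y}$ is $M$-Lipschitz and bounded by $M|I|$.

For a count vector $\boldsymbol N$, let $\boldsymbol y(\boldsymbol N)$ list the $x_i$ with $i\in\mathcal C$ and $N_i=l$. We claim that
\begin{equation}\label{swap}
\E\Big[\int\psi_{\boldsymbol y(\boldsymbol N)}\,\dd\hat G\ \Big|\ \mathcal F\Big]=0.
\end{equation}
Up to a constant factor, the left side is the sum of the terms
\[
\kappa_d\,l^d\ \P[\boldsymbol N]\,x_j^{-d}\ \big\{F(\boldsymbol y(\boldsymbol N'))-F(\boldsymbol y(\boldsymbol N))\big\}.
\]
Here $\boldsymbol N$ ranges over the atom, $1\leq d\leq w$, and $i,j\in\mathcal C$ satisfy $N_i=l$ and $N_j=l+d$. The vector $\boldsymbol N'$ is obtained by exchanging $N_i$ and $N_j$, and lies in the same atom. The multinomial formula gives $\P[\boldsymbol N']x_i^{-d}=\P[\boldsymbol N]x_j^{-d}$. The involution $(\boldsymbol N,i,j)\mapsto(\boldsymbol N',j,i)$ therefore changes the sign of each term, which proves \eqref{swap}.

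Combining \eqref{stein} and \eqref{swap} and integrating by parts, we find
\[
\Big|\E[f(T)\mid\mathcal F]-\int f\dd G^{*M}\Big|
\leq M\,\E\Big[|I|\,|U(\max I)|+\int_I|U(y)|\dd y\ \Big|\ \mathcal F\Big].
\]
The right side does not depend on $f$, and $|I|\leq2\alpha l$. The lemma follows from the inequalities of Minkowski and Jensen.\qed

\head{Lemma 3.} Let $v_r=l^r(\alpha L)^{r+1/2}$. There is $R$ satisfying \eqref{R} such that, outside $\mathcal B$,
\[
|\tilde\mu_1-\mu_1|\leq v_1R/\sqrt\Phi,\qquad|\tilde s^2-s^2|\leq v_2R/\sqrt\Phi .
\]

\head{Proof.} Let $t=a+\ii\omega$ with $|a|\leq\alpha$ and $|\omega|\leq\pi$, and put $\zeta=\sinh(t/2)/\alpha$. Then
\[
|\mathrm{Re}\,\zeta|\leq\sinh(1/2)<\pi/4,\qquad|\mathrm{Im}\,\zeta|\geq|\omega|/(\pi\alpha).
\]
It follows that $|\tan\zeta|\leq1$ and $|\cos\zeta|^2\geq e^{2|\mathrm{Im}\,\zeta|}/4$. Since $|1-\tan^{4k}\zeta|\leq2k|1+\tan^2\zeta|$, we obtain
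\[
|H(t)|\leq\min\big\{2,\ 8ke^{-2|\omega|/(\pi\alpha)}\big\}.
\]
For real $t\in[-\alpha,\alpha]$ we have $\tan^4\zeta\leq e^{-2}$, and so $|1-H(t)|\leq n^{-4}$.

The function $(x(t)-l)^rH(t)$ has period $2\pi\ii$ and is analytic near the strip $|\mathrm{Re}\,t|\leq\alpha$. On this strip it equals $\sum_dc_{r,d}e^{dt}$. By \eqref{xt}, $|x(t)-l|\leq Cl|t|$ there. Parseval's identity on the two lines $\mathrm{Re}\,t=\pm\alpha$, together with $\log k\asymp L$, gives
\begin{equation}\label{coef}
\sum_dc_{r,d}^2e^{2\alpha|d|}\leq Cl^{2r}\int_{\mathbb R}(\alpha^2+\omega^2)^r\min\big\{1,k^2e^{-4|\omega|/(\pi\alpha)}\big\}\dd\omega\leq Cv_r^2 .
\end{equation}
For real $|t|\leq\alpha/2$, the Cauchy--Schwarz inequality then yields
\[
\Big|\sum_{|d|\leq J}c_{r,d}e^{dt}-(x(t)-l)^r\Big|\leq Cv_r\alpha^{-1/2}\big(e^{-\alpha^2l/16}+n^{-4}\big)\leq v_r/n .
\]

Let $S_r'$ be the sum $S_r$ computed from the species in $\mathcal C$ only. It equals $S_r$ outside $\mathcal B$. By \eqref{tilt} and the last display, $|\E S_r'-\Phi\mu_r|\leq\Phi v_r/n\leq v_r\sqrt\Phi$. By \eqref{kappa} and \eqref{coef}, Lemma 1 applies to $S_r'$ with $g\leq Cv_r$. Hence, with $e_r=|S_r'/\Phi-\mu_r|$, each variable $\sqrt\Phi\,e_r/v_r$ satisfies \eqref{R}.

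Outside $\mathcal B$ and for $r=1,2$, we have
\[
|\tilde\mu_r-\mu_r|\leq2e_r+4(\alpha l)^re_0.
\]
If $e_0\leq1/2$, this follows by bounding $S_r/S_0-\mu_r$, because $\mu_r$ lies in the interval onto which we project. If $e_0>1/2$, it follows from the length of that interval. To conclude, note that $|\tilde s^2-s^2|\leq|\tilde\mu_2-\mu_2|+2\alpha l|\tilde\mu_1-\mu_1|$ and $\alpha lv_r\leq v_{r+1}$.\qed

\subsection{Proofs for Section 2}

\head{Proof of Theorem 1.} For a fixed population, and on $\{M_{l,n}\geq1\}$, let
\[
\mathcal E_l=W\big(\P_q[D_n(l)\in\cdot\mid\mathcal F],\ \tilde\Pi_{n,l}\big)\big/u_{n,l}.
\]
Under any prior, $\Pi^{\Q}_{n,l}$ is the conditional expectation of $\P_q[D_n(l)\in\cdot\mid\mathcal F]$ given $\bM$. Both $\tilde\Pi_{n,l}$ and $u_{n,l}$ are functions of $\bM$. Convexity of $W$ gives
\[
W(\Pi^{\Q}_{n,l},\tilde\Pi_{n,l})/u_{n,l}\leq\E_{\Q}[\mathcal E_l\mid\bM].
\]
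It is thus enough to prove both bounds for $\mathcal E_l$, uniformly in $q$.

Since $0\leq\tD\leq2$ and $\tV\leq1$, we always have $\mathcal E_l\leq4n$. The events $\mathcal B$ therefore contribute at most $4n^{-9}$, even when summed over $l$. If $\mathcal C$ is empty then $\{M_{l,n}\geq1\}\subset\mathcal B$, so we may assume that it is not.

The mean central limit theorem (Goldstein, 2010) states that a sum of $M$ independent copies of a centred variable $\xi$ is within Wasserstein distance $\E|\xi|^3/\E\xi^2$ of the normal law with the same mean and variance. Thus
\[
W\big(G^{*M},\ \mathrm N(M(l+\mu_1),Ms^2)\big)\leq|I|\leq2\alpha l,
\]
which is also true if $s=0$. The distance from this normal law to $\mathrm N(M(l+\tilde\mu_1),M\tilde s^2)$ is at most $M|\tilde\mu_1-\mu_1|+(M|\tilde s^2-s^2|)^{1/2}$. As $v_2=v_1l\alpha L$, Lemma 3 bounds it by $2Mv_1R/\sqrt\Phi+l\alpha L$ outside $\mathcal B$. We add the error in Lemma 2 and divide by $\sqrt{lM}$. Since $v_1/\sqrt l=30^{3/2}(l_n^*/l)^{1/4}$, the result is
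\begin{equation}\label{key}
\mathcal E_l\leq C\Big(\frac{l_n^*}{l}\Big)^{1/4}\sqrt{\frac M\Phi}\,R+CL\sqrt{\frac\lambda M}
\qquad\text{outside }\mathcal B,
\end{equation}
for some $R$ satisfying \eqref{R}. The Cauchy--Schwarz inequality gives $\E[\sqrt{M/\Phi}\,R]\leq C$, and \eqref{upper} follows.

For \eqref{simult}, Lemma 1 shows that $\|M\|_\nu\leq C(\Phi+\lambda)$. If $\Phi<\lambda$, then $\P[M\geq\lambda^2]\leq(C/\lambda)^\nu\leq n^{-11}$, and this event is handled like $\mathcal B$. If $\Phi\geq\lambda$, H\"older's inequality gives $\|\sqrt{M/\Phi}\,R\|_{\nu/2}\leq C\sqrt\lambda$. The maximum of at most $n$ such variables has expectation at most $Cn^{2/\nu}\sqrt\lambda\leq Ce\sqrt\lambda$. By \eqref{key}, the left side of \eqref{simult} is at most
\[
C\sqrt\lambda\,(l_n^*/\lambda^6)^{1/4}+CL/\sqrt\lambda\leq CL^{3/2}\lambda^{-1/4}.
\]
This completes the proof.\qed

\head{Proof of Corollary 1.} Let $e=W(\Pi^{\Q}_{n,l},\tilde\Pi_{n,l})/(\sqrt{\varepsilon_n}\,u_{n,l})$. Then $\E_{\Q}[e;M_{l,n}\geq\lambda^2]\leq C\sqrt{\varepsilon_n}$, by \eqref{upper} for deterministic $l$ and by \eqref{simult} for selected $l$. Given $\bM$, take an optimal coupling of the two laws. By Markov's inequality its coordinates differ by more than $\sqrt{\varepsilon_n}\,u_{n,l}$ with probability at most $e$. Hence $\Pi^{\Q}_{n,l}(\mathcal I_{n,l})\geq1-\gamma-e$, which proves (i).

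The same coupling places the posterior quantile of order $a$ within $\sqrt{\varepsilon_n}\,u_{n,l}$ of the interval between the quantiles of $\tilde\Pi_{n,l}$ of orders $a-e$ and $a+e$. Taking $a=\gamma/2$ and $a=1-\gamma/2$ proves (ii).\qed

\subsection{Proofs for Section 3}

\head{Proof of Theorem 2.} The notation in this proof is independent of Section A.1. Set
\[
\rho=\frac1{10}\min\Big\{1,\sqrt{\frac\lambda l}\Big\},\qquad
\Omega=\min\Big\{1,\frac{\rho L}{8\pi}\Big\},\qquad K=\lceil\sqrt\lambda\rceil .
\]
Then $c\rho\leq\Omega\leq L\rho$, $\Omega\geq cl^{-1/2}$, and
\begin{equation}\label{Omega}
\sqrt{l\Omega^3}\geq c\min\{\sqrt l,(l_n^*/l)^{1/4}\}.
\end{equation}

\emph{Step 1: a signed measure with oscillating moments.} The map $t(\zeta)=(\rho/\pi)\arctan\zeta$ sends the unit disc onto the strip $|\mathrm{Re}\,t|<\rho/4$. The point $\zeta_\omega=\ii\tanh(\pi\omega/\rho)$ is sent to $\ii\omega$. For $|\omega|\leq\Omega$ it satisfies $1-|\zeta_\omega|\geq e^{-2\pi\Omega/\rho}\geq\lambda^{-1/4}$.

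Let $P_1,\ldots,P_K$ be the Lagrange polynomials for the real nodes $z_j=j/K^2$, $1\leq j\leq K$. On the unit disc, $|P_j|\leq(2K^2)^K=n^{o(1)}$. Suppose that $F$ is analytic in the disc and that the means of $|F|$ on circles about zero are at most $A$. Hermite's remainder formula, on circles whose radius tends to one, gives for $|\omega|\leq\Omega$
\begin{equation}\label{hermite}
\Big|F(\zeta_\omega)-\sum_jP_j(\zeta_\omega)F(z_j)\Big|
\leq\frac{A}{1-|\zeta_\omega|}\Big(\frac{|\zeta_\omega|+1/K}{1-1/K}\Big)^K
\leq CA\lambda^{1/4}e^{-\lambda^{1/4}}\leq A\lambda^{-3}.
\end{equation}
Define
\[
\eta=\sum_{j=1}^K\eta_j\,\delta_{le^{t(z_j)}},\qquad
\eta_j=\frac1{2\pi}\int_{-\Omega}^\Omega\sin\omega\ \mathrm{Im}\,P_j(\zeta_\omega)\,\dd\omega .
\]
This measure is supported in $[l,l(1+2\rho)]$ and has total variation at most $n^{o(1)}$. Its total mass is zero, because $\sum_jP_j=1$. For $d\in\mathbb Z$ put
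\[
w_d=\int(y/l)^d\,\eta(\dd y),\qquad w_d^\circ=\frac1{2\pi}\int_{-\Omega}^\Omega\sin\omega\,\sin(d\omega)\,\dd\omega .
\]
By Parseval's identity, $\sum_d(w_d^\circ)^2=w_1^\circ\asymp\Omega^3$. Apply \eqref{hermite} to $F=e^{dt(\zeta)}$, which is real at the nodes, and take imaginary parts. This gives
\begin{equation}\label{wd}
|w_d-w_d^\circ|\leq\Omega^2\lambda^{-3}e^{\rho|d|/4}.
\end{equation}
For $F=e^{t(\zeta)}-1$ we have $|F|\leq\rho|\arctan\zeta|$. The Taylor coefficients of $\arctan$ are square summable, so we may take $A=C\rho$. Hence $|w_1-w_1^\circ|\leq C\Omega^2\rho\lambda^{-3}$, and
\begin{equation}\label{w1}
w_1\geq c\,\Omega^3.
\end{equation}

\emph{Step 2: a base measure that hides the error in \eqref{wd}.} Let
\[
G=(1-\lambda^{-2})\Big(\tfrac45\delta_{l-\sqrt l/2}+\tfrac15\delta_{l+2\sqrt l}\Big)
+\lambda^{-2}\Big(\tfrac12\delta_{l(1-2\rho)}+\tfrac12\delta_{l(1+2\rho)}\Big).
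\]
Both components have mean $l$. Their variances are $l$ and $4\rho^2l^2\leq l\lambda/25$, so the variance $s^2$ of $G$ satisfies $|s^2/l-1|\leq1/\lambda$. Jensen's inequality for the first component, and one atom of the second, give
\[
g_d:=\int(y/l)^d\,G(\dd y)\geq\tfrac12\max\{1,\lambda^{-2}e^{\rho|d|}\}\qquad(d\in\mathbb Z).
\]
Together with \eqref{wd}, this yields
\begin{equation}\label{info}
\sum_d\frac{w_d^2}{g_d}\leq4\sum_d(w_d^\circ)^2+4\Omega^4\lambda^{-4}\sum_de^{-\rho|d|/2}\leq C_1\Omega^3 .
\end{equation}

Put $\tau=h(C_1\sqrt n\,\Omega^3)^{-1/2}$, and let $\eta=\eta_+-\eta_-$ be the Jordan decomposition. The measures $\tau\eta_+$ and $\tau\eta_-$ have the same mass $\chi$, and $\chi\leq n^{-1/4+o(1)}l^{3/4}\leq n^{-1/6}$. Let $G_\pm=(G+\tau\eta_\pm)/(1+\chi)$, with means $a_\pm$. All their atoms are within $C\sqrt{l\lambda}$ of $l$, so their variances are $s^2\{1+O(\lambda n^{-1/6})\}$. By \eqref{w1},
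\[
a_+-a_-=\frac{\tau lw_1}{1+\chi}\geq c\,h\,n^{-1/4}\,l\,\Omega^{3/2}.
\]
In view of \eqref{Omega}, this proves (iii).

\emph{Step 3: a Poisson experiment.} Let $(y_i)$ be a Poisson point process with the finite intensity measure
\[
\sqrt n\,(G+\tau\eta_\pm)(\dd y)/\pi_l(y).
\]
Give each point an independent Poisson count with mean $y_i$. The numbers $M_j'$ of points with count $j\geq1$ are independent Poisson variables, with means
\[
\Phi^\pm_{l+d}=\sqrt n\,\frac{\pi_{l+d}(l)}{\pi_l(l)}\int(y/l)^d\,(G+\tau\eta_\pm)(\dd y).
\]
The squared total variation distance between the two laws of $(M_j')_{j\geq1}$ is at most
\[
\sum_{j\geq1}\Big(\sqrt{\Phi_j^+}-\sqrt{\Phi_j^-}\Big)^2\leq\tau^2\sqrt n\sum_d\frac{w_d^2}{g_d}\leq h^2 .
\]
Here we used the Hellinger affinity of Poisson laws, the inequality $\pi_{l+d}(l)\leq\pi_l(l)$, and \eqref{info}.

By the marking theorem, the sum $T'$ of the points with count $l$ has conditional law $G_\pm^{*M_l'}$ given $(M_j')_{j\geq1}$. The mean of $M_l'$ is $(1+\chi)\sqrt n$, so $M_l'\in[\sqrt n/2,2\sqrt n]$ with probability $1-O(n^{-1/2})$. In that range the Berry--Esseen theorem puts $G_\pm^{*M_l'}$ within Kolmogorov distance $O(\lambda n^{-1/6})$ of $\mathrm N(a_\pm M_l',s^2M_l')$.

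\emph{Step 4: the priors.} Every atom $y$ of $G_\pm$ lies in $[l/2,3l]$, and
\[
\pi_l(y)\geq\pi_l(l)\,e^{-(y-l)^2/l}\geq c\,l^{-1/2}n^{-1/25}.
\]
Hence $\Sigma=\sum_iy_i$ has mean at most $C\sqrt n\,l^{3/2}n^{1/25}\leq Cn^{0.69}$. If $\Sigma\leq n/4$, let $q$ consist of the species of $p$, with their proportions multiplied by $1-\Sigma/n$, and of new species with proportions $y_i/n$. Otherwise let $q=p$. This defines $\Q_\pm$, and $\E\|q-p\|_1\leq Cn^{-0.31}$.

Complete the Poisson experiment as follows. If its total count $S$ is at most $n$, allocate $n-S$ further draws according to $p$. Given $(M_j')$, these draws are independent of $T'$ and their law does not depend on the sign. Observing them changes none of the conclusions of Step 3.

The total variation distance between $\mathrm{Bin}(n,\Sigma/n)$ and the Poisson law with mean $\Sigma$ is at most $\Sigma/n$ (Barbour and Hall, 1984). The completed experiment can therefore be coupled with model \eqref{model} so that all counts agree with probability $1-O(n^{-0.31})$. Let $p_*$ be the least positive proportion in $p$. With probability $1-O(n^{-0.31})$, where the constant now depends on $p$, we also have $S\leq np_*/4$ and every species of $p$ has count above $np_*/4$. On this event, splitting $\bM$ at frequency $np_*/4$ recovers $(M_j')$ and the frequency counts of the further draws, and $nD_n(l)=T'$.

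This proves (i), since the law of $\bX$ given $\bM$ does not depend on the prior. Moreover, if two joint laws are at total variation distance $\epsilon$, their conditional laws are at expected distance at most $2\epsilon$. By Markov's inequality, with probability $1-O(n^{-0.16})$ the posterior of $nD_n(l)$ is within total variation distance $n^{-0.15}$ of $G_\pm^{*M_{l,n}}$. With Step 3, this proves (ii).\qed

\head{Proof of Theorem 3.} The implication (a)$\Rightarrow$(b) follows from \eqref{upper}; for $l>n/\lambda^2$ the relevant event is empty. Markov's inequality gives (b)$\Rightarrow$(c). The upper bound on $\Delta_n(l,\sqrt l)$ is also contained in \eqref{upper}.

For the lower bounds, apply Theorem 2 with $h=1/2$. Let $A$ be the set of values of $\bM$ at which the conclusions of (ii) hold for both priors. By (i) and (ii),
\begin{equation}\label{overlap}
\sum_{\boldsymbol m\in A}\min\big\{\P_{\Q_+}[\bM=\boldsymbol m],\ \P_{\Q_-}[\bM=\boldsymbol m]\big\}\geq\tfrac12-3n^{-1/7}\geq\tfrac13 .
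\end{equation}
On $A$, write $y$ and $y+g$ for the means of the two normal laws and $\varsigma\sim u_{n,l}$ for their standard deviation. The difference of their distribution functions has integral at least $g/3$ over $[y,y+g+\varsigma]$. By (iii), $g\geq cn^{-1/40}u_{n,l}$. Therefore
\[
W(\Pi^{\Q_+}_{n,l},\Pi^{\Q_-}_{n,l})\geq g/3-2n^{-1/7}(g+\varsigma)\geq g/4 .
\]
The triangle inequality, \eqref{overlap} and (iii) now give
\[
\Delta_n(l,m)\geq c\min\{\sqrt l,(l_n^*/l)^{1/4}\}\qquad(1\leq l\leq n^{1/10},\ 1\leq m\leq\sqrt n/2).
\]
For $l\geq\lambda^2$ the minimum is $(l_n^*/l)^{1/4}$, which proves the last assertion of the theorem.

Suppose finally that (a) fails, so that $l\leq Bl_n^*$ for some $B$ and all $n$ in an infinite set $\mathcal N$. Let $d(P,P')$ be the supremum of $|\int f\dd P-\int f\dd P'|$ over functions $f$ with values in $[0,1]$ and Lipschitz constant at most $1/u_{n,l}$. This metric is convex and is bounded by $\min\{1,W/u_{n,l}\}$. Given rules $\Pi_n$, put
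\[
r_n(q)=\E_q\big[d(\Pi^q_{n,l},\Pi_n);\ M_{l,n}\geq\lambda^2\big].
\]
For fixed $n$, the vector $\bM$ takes finitely many values, and the law of $(\bM,D_n(l))$ is weakly continuous in $q\in\ell^1$. So $r_n$ is continuous.

For large $n\in\mathcal N$, (iii) gives $g\geq c_Bu_{n,l}$ on $A$, where $c_B>0$ depends only on $B$. Test the two posteriors against the function that rises linearly from $0$ to $1$ on $[y,y+u_{n,l}]$. This shows that $d(\Pi^{\Q_+}_{n,l},\Pi^{\Q_-}_{n,l})$ is bounded away from zero on $A$. By \eqref{overlap}, the triangle inequality and convexity,
\[
\max_\pm\int r_n(q)\,\Q_\pm(\dd q)\geq2c_0,
\]
where $c_0>0$ depends on $B$ but not on $p$. Both priors concentrate at $p$ as $n\to\infty$, and $r_n\leq1$. Hence every neighbourhood of $p$ contains, for all large $n\in\mathcal N$, a population with $r_n>c_0$.

Populations with finitely many species are dense. Thus, for each $N$, the set $\bigcup_{n\geq N}\{r_n>c_0\}$ is open and dense in the complete space of populations. As in Freedman (1965), Baire's theorem shows that the intersection of these sets is residual and not empty. On it $\limsup_nr_n(q)\geq c_0$, so the convergence in (c) fails. In particular (c)$\Rightarrow$(a).\qed

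\subsection{Proofs for Section 4}

\head{Proof of Proposition 1.} We may assume $l\leq n/\lambda^2$. Statement \eqref{match} concerns convergence in probability of functions of $\bM$, and such convergence is preserved by an absolutely continuous change of prior. It is enough to treat the stable prior $\mathrm{PD}(\sigma,0)$.

Since $lb_l(x)\leq Cx/\sqrt l$, we have $\E[lM_{l,n}/n]\leq C/\sqrt l\to0$. On $\{M_{l,n}\geq\lambda^2\}$ the law \eqref{beta} has mean $(l-\sigma)M_{l,n}/n$ and variance $(1+o_\P(1))u_{n,l}^2$. Both its parameters diverge, so it is asymptotically normal, and its mean absolute deviation is $(1+o_\P(1))\sqrt{2/\pi}\,u_{n,l}$. The means of two laws differ by at most $W$, and their mean absolute deviations by at most $2W$. Theorem 1 now gives \eqref{match}.\qed

\head{Proof of Proposition 2.} We use the notation of Section A.1, and constants may depend on $\sigma$. For $r=0,1,2$, the function $f_r(x)=(x-l)^rb_l(x)\one_I(x)$ has boundedly many monotone pieces and total variation $O(l^{(r-1)/2})$. The $x_i$ are decreasing, so comparison of a sum with an integral gives
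\[
\Phi\mu_r=\sum_if_r(x_i)=c_\sigma n^\sigma\int f_r(x)\,x^{-1-\sigma}\dd x+O(l^{(r-1)/2})
\]
for a constant $c_\sigma>0$. The measure $b_l(x)x^{-1-\sigma}\dd x$ on $(0,n)$ has mass of order $l^{-1-\sigma}$. It is proportional to the law of $n$ times a $\mathrm{Beta}(l-\sigma,n-l+1)$ variable, which has mean $l-\sigma+O(l/n)$ and variance asymptotic to $l$. By \eqref{far}, restricting this law to $I$ changes its first two moments by $O(1/n)$. Therefore
\[
\Phi\asymp n^\sigma l^{-1-\sigma},\qquad\mu_1=-\sigma+O(l/n+1/\Phi),\qquad s^2\sim l .
\]
Here $\Phi$ grows at least like a positive power of $n$, and $M_{l,n}/\Phi\to1$ in probability by Lemma 1. Lemma 3 gives $\tilde\mu_1+\sigma=o_\P(\sqrt{l/\Phi})$ and $\tilde s^2-s^2=o_\P(l)$. These two relations are \eqref{match}.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, J., Jafarpour, A., Orlitsky, A., and Suresh, A.T. (2013). Optimal probability estimation with applications to prediction and classification. \textit{Proceedings of the 26th Conference on Learning Theory}.

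Arbel, J., Favaro, S., Nipoti, B., and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. \textit{Statist. Sinica} \textbf{27}, 839--858. arXiv:1506.04915.

Balocchi, C., Favaro, S., and Naulet, Z. (2022). Bayesian nonparametric inference for ``species-sampling'' problems. arXiv:2203.06076.

Barbour, A.D. (1988). Stein's method and Poisson process convergence. \textit{J. Appl. Probab.} \textbf{25A}, 175--184.

Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{95}, 473--480.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. \textit{Ann. Appl. Probab.} \textbf{29}, 3230--3265.

Drukh, E. and Mansour, Y. (2005). Concentration bounds for unigram language models. \textit{J. Mach. Learn. Res.} \textbf{6}, 1231--1264.

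Esty, W.W. (1983). A normal limit law for a nonparametric estimator of the coverage of a random sample. \textit{Ann. Statist.} \textbf{11}, 905--912.

Favaro, S., Lijoi, A., and Pr\"unster, I. (2012). A new estimator of the discovery probability. \textit{Biometrics} \textbf{68}, 1188--1196.

Favaro, S., Nipoti, B., and Teh, Y.W. (2016). Rediscovery of Good--Turing estimators via Bayesian nonparametrics. \textit{Biometrics} \textbf{72}, 136--145.

Freedman, D.A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \textit{Ann. Math. Statist.} \textbf{36}, 454--456.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \textit{Ann. Probab.} \textbf{38}, 1672--1689.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. \textit{Biometrika} \textbf{40}, 237--264.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In \textit{Optimality: The Third Erich L. Lehmann Symposium}. Institute of Mathematical Statistics.

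Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

Koriyama, T. (2026). Asymptotic inference for exchangeable Gibbs partitions. arXiv:2506.21527.

Lijoi, A., Mena, R.H., and Pr\"unster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. \textit{Biometrika} \textbf{94}, 769--786.

Painsky, A. (2022). Convergence guarantees for the Good--Turing estimator. \textit{J. Mach. Learn. Res.} \textbf{23}.

Pitman, J. (2003). Poisson--Kingman partitions. In \textit{Science and Statistics: A Festschrift for Terry Speed}. Institute of Mathematical Statistics.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \textit{Ann. Appl. Probab.} \textbf{29}, 3201--3229.

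Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. \textit{BIT Numer. Math.} \textbf{60}, 901--915.

Yi, J. and You, L. (2026). Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \textit{Ann. Statist.} \textbf{33}, 2022--2041.

\endgroup
\end{document}
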